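# Acceleration for temporal difference learning on batch data: Sampling triples of states in place of transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic solvers for the least squares temporal difference (LSTD) system replay transitions drawn at random from a stored sample path. We ask whether the transition is the right object to draw. For $T$ samples, $d$ features and condition number $\kappa$, the best known solver of this kind takes order $T+\kappa$ steps. We show that linear dependence on $\kappa$ is unavoidable for span-based methods that draw transitions, or short runs of transitions, independently from any fixed distribution. We then split the pathwise LSTD matrix exactly into monotone terms that involve at most three states each, equally spaced in time. Drawing these terms gives accuracy $\epsilon$ in $O((T+\sqrt{T\kappa})\log(1/\epsilon))$ steps of cost $O(d)$. A variant based on leverage scores needs only $\tilde O(T+\sqrt{d\kappa})$ operations on feature vectors, and $\tilde O(d)$ working memory. Both bounds hold uniformly over discount factors in $[0,1]$, and both operation counts extend to LSTD($\lambda$).

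## 1 Introduction

Evaluating a policy with linear features amounts to solving a linear system built from data. Let $s_1,\dots,s_T$ be a sample path with rewards $r_t$ and features $\phi_t=\phi(s_t)\in\mathbb R^d$, and let $\beta\in[0,1]$ be the discount factor. Pathwise LSTD [2, 3] sets $\phi_{T+1}=0$ and returns

$$
\hat\theta_T=\bar A_T^{-1}\bar b_T,\qquad \bar A_T=\frac1T\sum_{t=1}^T\phi_t(\phi_t-\beta\phi_{t+1})^\top,\qquad \bar b_T=\frac1T\sum_{t=1}^T r_t\phi_t .\tag{1}
$$

When $d$ is large, $\bar A_T$ is too expensive to form. The batchTD algorithm of Prashanth, Korda and Munos [1] avoids it by repeatedly drawing a transition and making a temporal difference (TD) update of cost $O(d)$.

Let $\Phi_{\max}$ bound the feature norms, let $\mu$ be the smallest eigenvalue of the symmetric part of $\bar A_T$, and put $\kappa=\Phi_{\max}^2/\mu$. With variance reduction, $O((T+\kappa)\log(1/\epsilon))$ draws suffice [5]. For sums of convex functions, acceleration improves such a bound to $T+\sqrt{T\kappa}$. The terms of (1), however, are neither symmetric nor monotone. For $\beta>0$, the $t$-th term is indefinite whenever $\phi_t$ and $\phi_{t+1}$ are linearly independent.

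On a sample path, (1) is only one of many ways to write $\bar A_T$ as a sum of cheap terms. This leads to our question: *can a stochastic solver do better by drawing something other than transitions?*

We answer it in four parts. First, we show that drawing transitions independently requires $\Omega(\kappa)$ steps, even with momentum, variance reduction and importance sampling. Second, we split $\bar A_T$ into monotone terms indexed by single states and by triples $(s_t,s_{t+2^j},s_{t+2^{j+1}})$. The resulting algorithm, tripleTD, takes $O((T+\sqrt{T\kappa})\log(1/\epsilon))$ steps. Third, we reduce the work to $\tilde O(T+\sqrt{d\kappa})$. Fourth, we extend both upper bounds to LSTD($\lambda$), a case left for future work in [1].

Section 2 reviews the literature. Section 3 describes tripleTD, and Section 4 states its guarantee and the lower bound. Section 5 treats leverage scores, and Section 6 compares the rates. The proofs are in Section 7, LSTD($\lambda$) is in Section 8, and Section 9 concludes.

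## 2 Literature review

### 2.1 Previous work related to LSTD

The cost of batchTD is polynomial in $1/\epsilon$ [1]. Du et al. [4] obtained linear convergence on a fixed dataset through a saddle-point formulation. The closest result to ours is that of Mustafin, Olshevsky and Paschalidis [5], who proved the bound $O((T+\kappa)\log(1/\epsilon))$ for TD-SVRG on balanced datasets. A pathwise dataset becomes balanced after adding one dummy transition.

Goyal and Grand-Clément [6] and Li, Lan and Pananjady [7] proved lower bounds of order $1/(1-\beta)$ for first-order policy evaluation. Our lower bound combines a chain instance of this type with the waiting-time argument familiar from finite sums [12].

The Dirichlet form in the symmetric part of the TD matrix appears in [8, 9]. We also exploit the skew part, which is the signed area of the polygon traced by the features. Expanding such an area into dyadic triangles is classical and underlies Lévy's stochastic area [17]. To our knowledge, it has not been used to split the LSTD matrix. The multiscale replay of Nakul, Li and Pananjady [10] addresses a different difficulty, the Markovian dependence of samples in a buffer.

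### 2.2 Previous work related to finite sums

Our iteration is Defazio's Point-SAGA [11], placed inside a proximal point loop and run with square-root importance sampling, as in [18]. Its analysis follows his. We include it because we need it for nonsymmetric terms. Methods for general Lipschitz terms, such as [13], apply directly to (1) but give $T+\sqrt T\kappa$.

For regression, Agarwal et al. [14] replaced $\sqrt{T\kappa}$ by $\sqrt{d\kappa}$ using leverage scores, and Lemma 1 below is essentially their procedure. Evaluating different operators at different frequencies is the idea of sliding; see [16] and its references.

## 3 TD with multiscale sampling on batch data (tripleTD)

### 3.1 Background

Write $A=T\bar A_T$, $b=T\bar b_T$ and $\nu=T\mu$. We use Euclidean and spectral norms, and write $\operatorname{sym}X=(X+X^\top)/2$ and $\|z\|_X^2=z^\top Xz$.

A matrix $X$ is *$\ell$-cocoercive* if $\|Xz\|^2\le \ell\, z^\top Xz$ for all $z$. Directly from this definition, for $\alpha>0$,

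$$
\operatorname{sym}M\succeq\alpha I\quad\Longrightarrow\quad BMB^\top\text{ is }\big(\|B\|^2\|M\|^2/\alpha\big)\text{-cocoercive}.\tag{2}
$$

Let $J=\lceil\log_2T\rceil$ and put $\phi_t=0$ for all $t>T$. Define

$$
G_j=\{1+i2^j:0\le i<2^{J-j}\},\qquad \Lambda=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

We use terms $A_c=B_cM_cB_c^\top$ of two kinds.

* **Single states.** For $1\le t\le T$, let $B_c=\phi_t$ and $\ell_c=\Phi_{\max}^2$. Let $M_c=1-\beta$, except that $M_c=1-\beta+\frac\beta2(1+3^{-J})$ for $t=1$.
* **Triples of level $j$.** For $0\le j<J$ and $t\in G_{j+1}$, let

$$
B_c=\big(\phi_{t+2^j}-\phi_t,\ \ \phi_{t+2^{j+1}}-\phi_{t+2^j}\big)\in\mathbb R^{d\times2},\qquad M_c=\tfrac\beta2\big(3^{-j-1}\Lambda+\Omega\big),\qquad \ell_c=48\cdot3^j\Phi_{\max}^2 .
$$

**Proposition 1 (Splitting).** *There are at most $3T$ terms, each $A_c$ is $\ell_c$-cocoercive, and*

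$$
A=\sum_cA_c,\qquad \sum_c\sqrt{\ell_c}\le53\,T\Phi_{\max}.
$$

*Proof.* See Section 7.1.

### 3.2 Update rule and pseudocode

Set

$$
n_c=1+\sqrt{1+\ell_c/\nu},\qquad N=\sum_cn_c,\qquad \eta_c=\frac{N}{\nu(N+1)n_c}.
$$

The algorithm stores a vector $y_c$ of length one or two for each term, together with $g=\sum_cB_cy_c$.

> **Algorithm 1 (tripleTD).**
>
> **Initialization:** $\theta=0$, $g=0$, and $y_c=0$ for all $c$.
>
> **Each epoch:** set $a=\theta$, then repeat $\lceil4N\rceil$ times:
> 1. Draw $c$ with probability $n_c/N$.
> 2. Set $\xi=\big(N\theta+a+(b-g)/\nu\big)/(N+1)$.
> 3. Solve $(I+\eta_cM_cB_c^\top B_c)\Delta=M_cB_c^\top\xi-y_c$.
> 4. Update $\theta\leftarrow\xi-\eta_cB_c\Delta$, $\ y_c\leftarrow y_c+\Delta$, $\ g\leftarrow g+B_c\Delta$.

The system in line 3 has size at most two. Its determinant equals $\det(I+\eta_cA_c)$, which is nonzero because $\operatorname{sym}A_c\succeq0$. The sampling distribution depends only on $T$ and $\kappa$.

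## 4 Main results for the tripleTD algorithm

**Map of the results.** Theorem 1 bounds the error of tripleTD in expectation and with high probability. Theorem 2 shows that drawing transitions cannot give this rate. Theorems 3 and 4, in later sections, improve the rate and extend it to LSTD($\lambda$).

### 4.1 Assumptions

**(A1)** $\operatorname{sym}\bar A_T\succeq\mu I$ for a known $\mu>0$.

**(A2)** $\|\phi_t\|\le\Phi_{\max}$, and each $\phi_t$ has at most $d_0\le d$ nonzero entries.

The path is fixed and arbitrary. Some $\mu>0$ satisfies (A1) exactly when the features span $\mathbb R^d$, even if $\beta=1$. In particular, $d\le T$. We count exact arithmetic operations, with random access to the data.

Errors are measured on the scale

$$
H=\big(\bar b_T^\top\hat\theta_T/\mu\big)^{1/2},\qquad\text{which satisfies}\qquad \|\hat\theta_T\|\le H\le\|\bar b_T\|/\mu .
$$

Thus $H$ is smaller than the projection radius required in [1].

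### 4.2 Non-asymptotic bounds

**Theorem 1 (Error bounds for tripleTD).** *Assume (A1)–(A2). Then $N\le6T+53\sqrt{T\kappa}$, and an epoch takes $O(Nd_0)$ time. After $k$ epochs, for every $\delta\in(0,1)$,*

$$
\mathbb E\|\theta-\hat\theta_T\|^2\le2\left(\tfrac23\right)^kH^2,\qquad \mathbb P\Big(\|\theta-\hat\theta_T\|^2\le\tfrac2\delta\left(\tfrac23\right)^kH^2\Big)\ge1-\delta .
$$

*In particular, $O\big((T+\sqrt{T\kappa})\log\frac2{\epsilon\delta}\big)$ steps give error at most $\epsilon H$ with probability $1-\delta$.*

*Proof.* See Section 7.2.

**Remark 1 (Dependence on the horizon).** Let $\kappa'=\Phi_{\max}^2/\lambda_{\min}(\frac1T\sum_t\phi_t\phi_t^\top)$. For $\beta<1$ one may take $\kappa=\kappa'/(1-\beta)$. The step count then depends on the square root of the horizon $1/(1-\beta)$, as well as the square root of $\kappa'$.

**Remark 2 (Several episodes).** Separate paths can be concatenated, with a zero feature between consecutive ones. All our upper bounds therefore cover episodic data.

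### 4.3 A lower bound for sampling transitions

A *window* is a list $\phi_i,\dots,\phi_{i+\tau}$. A *$\tau$-local method* fixes a distribution of $i$, which may depend on the dataset. It keeps its iterates in a subspace $U$, initially $\operatorname{span}\{r_t\phi_t:t\le T\}$, and may use two operations.

* A *draw*, of cost $1$, samples $i$ independently of the past. If the window is not orthogonal to $U$, its span is added to $U$.
* A *full-batch step*, of cost $T$, applies this rule to all windows simultaneously.

When started at zero, batchTD, GTD2, and their averaged, momentum, SVRG and SAGA versions are $1$-local. Larger $\tau$ allows multi-step returns.

**Theorem 2 (Local sampling is not accelerated).** *Let $\tau$ divide $L$, let $L$ divide $T$, and let $L\ge8\tau$. There is a path with $d=T$, $\beta=1-1/L$, $\kappa\in[TL/2,TL]$ and $H=O(\|\hat\theta_T\|)$ on which every $\tau$-local method of total cost at most $\kappa/(64\tau^2)$ has*

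$$
\mathbb E\|\theta-\hat\theta_T\|^2\ge\|\hat\theta_T\|^2/40 .
$$

*Proof.* See Section 7.3.

**Remark 3 (The separation).** The algorithm tripleTD obeys the same span rule, with its terms in place of windows. For $L=T$ it reaches any fixed relative accuracy in $O(T^{3/2})$ draws, whereas drawing transitions costs $\Omega(T^2)$. The theorem concerns independent draws and does not cover ordered sweeps along the path.

## 5 Leverage score sampling

In regression, one can replace the $T$ rows by a sample of $\tilde O(d)$ rows and use the sample as a preconditioner. That argument does not carry over directly. The skew terms of level $j$ are controlled only by $2^j\operatorname{sym}A$, so a constant relative error in them is too large.

We instead keep these terms exact. A product with level $j$ costs about $T2^{-j}$ operations on feature vectors, and we arrange to need only about $2^j$ such products.

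From here on, $\tilde O$ hides powers of $\log(2T(1+\kappa)/(\epsilon\delta))$.

**Theorem 3 (Error bound with leverage scores).** *Assume (A1)–(A2), and let $\epsilon,\delta\in(0,1)$. There is a randomized algorithm that, with probability at least $1-\delta$, returns $\theta$ with $\|\theta-\hat\theta_T\|\le\epsilon H$ in time*

$$
\tilde O\big((T+\sqrt{d\kappa})\,d_0\big),
$$

*using $\tilde O(d)$ words of memory besides the read-only dataset.*

*Proof.* See Section 7.4.

**Remark 4 (Nearly linear time).** The running time is $\tilde O(Td_0)$ whenever $\kappa\le T^2/d$. The bound of [5] gives $\tilde O(T)$ steps only for $\kappa=\tilde O(T)$.

## 6 Recent works: A comparison

The table counts operations on feature vectors and omits logarithms.

| Method | Operations |
|---|---|
| Variance-reduced extragradient [13] | $T+\sqrt T\,\kappa$ |
| TD-SVRG [5] | $T+\kappa$ |
| Preconditioning by $\operatorname{sym}A$ [19], with inner solves by [14] | $(T+\sqrt{d\kappa})/\sqrt{1-\beta}$ |
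| Theorem 1 | $T+\sqrt{T\kappa}$ |
| Theorem 3 | $T+\sqrt{d\kappa}$ |

* The third row is a combination of known tools. It uses the fact that the numerical range of $A$ lies in a sector of half-angle $\arcsin\beta$. With $\kappa=\kappa'/(1-\beta)$, each of the first three rows is linear in the horizon.
* At $\beta=0$, system (1) is least squares regression, and our bounds become those of [11] and [14]. For a given $\kappa$, discounting therefore adds at most logarithmic factors to these rates.
* Direct solvers do not depend on $\kappa$. They remain preferable when $\kappa$ is very large and a $d\times d$ matrix can be stored and factored.

## 7 Convergence proofs

### 7.1 Proof of Proposition 1

Write $x\wedge y=xy^\top-yx^\top$ and $x^{\otimes2}=xx^\top$. Define the energy and the signed area of the path observed every $2^j$ steps:

$$
E_j=\sum_{t\in G_j}(\phi_{t+2^j}-\phi_t)^{\otimes2},\qquad W_j=\sum_{t\in G_j}\phi_{t+2^j}\wedge\phi_t .
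$$

Since $\phi_{1+2^J}=0$, we have $E_J=\phi_1^{\otimes2}$ and $W_J=0$.

**Step 1: (Energy and area).** Summing the identity $2x(x-y)^\top=(x-y)^{\otimes2}+x^{\otimes2}-y^{\otimes2}+y\wedge x$ along the path gives

$$
\sum_t\phi_t(\phi_t-\phi_{t+1})^\top=\tfrac12\big(E_0+W_0+\phi_1^{\otimes2}\big).\tag{3}
$$

Consequently,

$$
A=(1-\beta)\sum_t\phi_t^{\otimes2}+\tfrac\beta2\big(E_0+W_0+\phi_1^{\otimes2}\big).\tag{4}
$$

**Step 2: (Telescoping over levels).** For any vectors $x,y,z$,

$$
y\wedge x+z\wedge y-z\wedge x=(z-y)\wedge(y-x).
$$

If $B=(u,v)$, then $B\Omega B^\top=v\wedge u$ and $B\Lambda B^\top=3u^{\otimes2}+3v^{\otimes2}-(u+v)^{\otimes2}$. Summing over the triples of level $j$ yields

$$
\sum B_c\Omega B_c^\top=W_j-W_{j+1},\qquad \sum B_c\Lambda B_c^\top=3E_j-E_{j+1},\qquad \sum B_cB_c^\top=E_j .\tag{5}
$$

The triples of all levels therefore sum to $\frac\beta2(E_0-3^{-J}\phi_1^{\otimes2}+W_0)$. Adding the single states gives (4).

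**Step 3: (Cocoercivity constants).** A single state has $0\le M_c\le1$, so its term is $\Phi_{\max}^2$-cocoercive. For a triple of level $j$,

$$
\|B_c\|^2\le8\Phi_{\max}^2,\qquad \|M_c\|\le\beta,\qquad \operatorname{sym}M_c\succeq\tfrac\beta23^{-j-1}I .
$$

By (2), the stated $\ell_c$ is valid. If $\beta=0$, the term vanishes.

Level $j$ contains $2^{J-j-1}\le T2^{-j}$ triples. Hence there are at most $3T$ terms, and

$$
\sum_c\sqrt{\ell_c}\le T\Phi_{\max}\Big(1+\sqrt{48}\sum_{j\ge0}(\sqrt3/2)^j\Big)\le53\,T\Phi_{\max}.\qquad\blacksquare
$$

### 7.2 Proof of Theorem 1

We analyze Algorithm 1 for a general splitting, since Section 7.4 uses it on other systems. Put $g_c=B_cy_c$ and $q=1+1/N$. For a state $X=(\theta,(g_c)_c)$, define

$$
\|X\|_*^2=q^2\|\theta\|^2+\sum_c\frac{\|g_c\|^2}{\nu\ell_c}.
$$

**Proposition 2.** *Let $A=\sum_cB_cM_cB_c^\top$ be any sum of $\ell_c$-cocoercive terms, with $\ell_c>0$ and $\operatorname{sym}A\succeq\nu I\succ0$. Let $\theta^*=A^{-1}b$.*

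1. *After $k$ epochs of Algorithm 1,*
$$\mathbb E\|\theta-\theta^*\|^2\le2(2/3)^k\,b^\top\theta^*/\nu\le2(2/3)^k\|b\|^2/\nu^2 .$$
2. *Suppose that line 3 is solved inexactly, so that each step perturbs $X$ by at most $\zeta$ in conditional root mean square (RMS) for $\|\cdot\|_*$. Over $n$ steps, the RMS bound in part 1 increases by at most $n\zeta$. Every intermediate state has RMS norm $O(\|b\|/\nu+n\zeta)$.*

*Proof.* **Step 1: (Error recursion within an epoch).** Fix the anchor $a$. Let $\tilde\theta=(A+\nu I)^{-1}(b+\nu a)$ and $\tilde X=(\tilde\theta,(A_c\tilde\theta)_c)$.

Suppose that $c$ is drawn. Lines 2–4 give $g_c^+=A_c\theta^+$ and

$$
\nu N(\theta^+-\theta)+\nu(\theta^+-a)+g-b+\frac N{n_c}(g_c^+-g_c)=0 .
$$

Put $e=\theta-\tilde\theta$ and $f_c=(g_c-A_c\tilde\theta)/\nu$. Let $\hat f_c=A_ce^+/\nu$ be the new value of $f_c$ when $c$ is drawn. Subtracting the equation for $\tilde\theta$ gives

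$$
qe^++\frac{\hat f_c}{n_c}=e+\frac{f_c}{n_c}-\frac1N\sum_{c'}f_{c'} .\tag{6}
$$

**Step 2: (Contraction of one step).** Let $\kappa_c=\ell_c/\nu$. Cocoercivity gives $\langle e^+,\hat f_c\rangle\ge\|\hat f_c\|^2/\kappa_c$. The quantity subtracted on the right of (6) is the mean of $f_c/n_c$. Squaring (6) and averaging over $c$, we obtain

$$
q^2\,\mathbb E\|e^+\|^2+\sum_c\frac{n_c}N\Big(\frac2{n_c\kappa_c}+\frac1{n_c^2}\Big)\|\hat f_c\|^2\le\|e\|^2+\sum_c\frac{\|f_c\|^2}{Nn_c}.
$$

By definition, $n_c^2=2n_c+\kappa_c$. So the bracket equals $1/\kappa_c$, and $1/n_c=(n_c-2)/\kappa_c$. Adding $\sum_c(1-n_c/N)\|f_c\|^2/\kappa_c$ to both sides gives

$$
\mathbb E\|X^+-\tilde X\|_*^2\le\|e\|^2+\Big(1-\frac2N\Big)\sum_c\frac{\|f_c\|^2}{\kappa_c}\le q^{-2}\|X-\tilde X\|_*^2 .\tag{7}
$$

**Step 3: (Contraction of one epoch).** Let $X^*=(\theta^*,(A_c\theta^*)_c)$, and let $D=\|X-X^*\|_*$ at the start of the epoch. The vectors $z=a-\theta^*$ and $\tilde z=\tilde\theta-\theta^*$ satisfy $(A+\nu I)\tilde z=\nu z$, so $\|\tilde z\|\le\|z\|/2$. By cocoercivity,

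$$
\|\tilde X-X^*\|_*^2\le q^2\big(\|\tilde z\|^2+\tilde z^\top A\tilde z/\nu\big)=q^2\tilde z^\top z\le D^2/2 .
$$

Since $N\ge2$, we have $q^{-4N}\le(4/9)^4$. By (7) and Minkowski's inequality, the conditional RMS distance to $X^*$ at the end of the epoch is at most

$$
\big(2^{-1/2}+(4/9)^4(1+2^{-1/2})\big)D\le\sqrt{2/3}\,D .
$$

Initially, $D^2\le q^2\|\theta^*\|^2+b^\top\theta^*/\nu\le2q^2b^\top\theta^*/\nu$. This proves part 1.

**Step 4: (Inexact steps).** Line 4 preserves $g=\sum_cg_c$ for any $\Delta$. By Minkowski's inequality, each inexact step adds at most $\zeta$ to the RMS form of (7). After $i$ steps of an epoch, the distance to $X^*$ is therefore at most $3D+i\zeta$. At the end it is at most $\sqrt{2/3}\,D+\lceil4N\rceil\zeta$. Iterating over epochs proves part 2. $\blacksquare$

*Proof of Theorem 1.* We have $n_c\le2+\sqrt{\ell_c/\nu}$, so Proposition 1 gives the bound on $N$. The error bounds follow from Proposition 2 and Markov's inequality.

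For the running time, let $\bar\theta=a+(b-g)/\nu$. Line 2 reads $\xi-\bar\theta=(\theta-\bar\theta)/q$. Store $\bar\theta$ explicitly, and store $\theta-\bar\theta$ as a scalar times a vector. A step then changes the scalar and touches only the coordinates on which $B_c$ is nonzero, at cost $O(d_0)$. Resetting the anchor costs $O(d)=O(N)$. $\blacksquare$

### 7.3 Proof of Theorem 2

**Step 1: (The instance).** Let $\phi_t$ be the $t$-th coordinate vector. Set $r_t=1$ if $L$ divides $t$, and $r_t=0$ otherwise. The matrix $\operatorname{sym}A$ is tridiagonal, with smallest eigenvalue

$$
\nu=1-\beta\cos\frac\pi{T+1}\in[1/L,\,2/L].
$$

Hence $\kappa=T/\nu\in[TL/2,TL]$. The $t$-th coordinate of $\hat\theta_T$ is $\sum_{i=0}^{T-t}\beta^ir_{t+i}$, which lies in $[1/e,\ e/(e-1)]$. Also, $H^2=b^\top\hat\theta_T/\nu=O(T)=O(\|\hat\theta_T\|^2)$.

**Step 2: (Marking blocks).** Divide the indices into blocks of $\tau$ consecutive indices. A window crosses at most one boundary between blocks.

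Initially, mark the $T/L$ blocks that contain a reward. When an operation uses a window that crosses from a marked block into an unmarked one, mark the latter. By induction, $U$ is supported on marked blocks. These blocks form at most $T/L$ intervals, so at most $2T/L$ boundaries separate marked from unmarked blocks.

**Step 3: (Counting).** Call a boundary heavy if a draw crosses it with probability greater than $4\tau/T$. There are at most $T/(4\tau)$ heavy boundaries, and each causes at most one marking.

A draw causes a marking across some other boundary with probability at most $(2T/L)(4\tau/T)=8\tau/L$. A full-batch step causes at most $2T/L$ markings, which is also at most $8\tau/L$ per unit cost. At total cost $n\le TL/(64\tau^2)$, the expected number of marked coordinates is therefore at most

$$
\tau\Big(\frac TL+\frac T{4\tau}+\frac{8\tau n}L\Big)\le\frac T8+\frac T4+\frac T8=\frac T2 .
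$$

The output vanishes on the other coordinates, so

$$
\mathbb E\|\theta-\hat\theta_T\|^2\ge\frac T{2e^2}\ge\frac{(e-1)^2}{2e^4}\|\hat\theta_T\|^2\ge\frac{\|\hat\theta_T\|^2}{40}.\qquad\blacksquare
$$

### 7.4 Proof of Theorem 3

Assume $T\ge2$, and measure time in units of $d_0$. "Polynomial" means polynomial in $T$, $\kappa$, $1/\epsilon$ and $1/\delta$. The proof uses polynomially many high-probability events. Each failure probability can be made inverse polynomial at a logarithmic cost, so a union bound applies.

Rescale so that $\nu=1$, which makes $T\Phi_{\max}^2=\kappa$. Let $S=\operatorname{sym}A$ and $\chi=\beta/2$. With sums over the triples of level $j$, put

$$
K_j=\chi\sum B_c\Omega B_c^\top,\qquad D_j=\chi\sum B_cB_c^\top .
$$

Cauchy–Schwarz gives $|x^\top K_jy|\le\|x\|_{D_j}\|y\|_{D_j}$. Beyond this, we use only the following facts.

**(F1)** $A=S+\sum_{j<J}K_j$. The matrix $S\succeq I$ is an explicit sum of $O(T)$ terms $vv^\top$ with $O(d_0)$-sparse $v$. Both $\operatorname{tr}S$ and $\|A\|$ are at most $2\kappa$.

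**(F2)** There are known numbers $h_j\in[1,T]$ such that level $j$ has at most $T/h_j$ triples, $D_j\preceq h_jS$, and $\operatorname{tr}D_j\le8\kappa/h_j$.

These hold with $h_j=2^j$ by (1), (4), (5) and the inequality $E_{j+1}\preceq2E_j$.

We also record a case of Proposition 2. Suppose that $C$ has $m$ columns, each $O(d_0)$-sparse, and that $P=CC^\top\succeq\rho I$. Taking one term for each column and applying Cauchy–Schwarz, we can solve a system in $P$ to inverse polynomial accuracy in time

$$
\tilde O\big(m+\sqrt{m\operatorname{tr}P/\rho}\big).\tag{8}
$$

**Lemma 1 (after [14]).** *Let $D=\sum_{i=1}^nv_iv_i^\top$ with $O(d_0)$-sparse $v_i$, and let $\rho>0$. Suppose that $n$ and $\operatorname{tr}D/\rho$ are polynomially bounded. With high probability, time $\tilde O(n+d+\sqrt{d\operatorname{tr}D/\rho})$ suffices to find a matrix $C$ with*

$$
\tfrac{15}{16}(D+\rho I)\preceq CC^\top\preceq\tfrac{17}{16}(D+\rho I).\tag{9}
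$$

*It has $\tilde O(d)$ columns, each a multiple of some $v_i$ or of a coordinate vector.*

*Proof.* Let $\sigma_i=v_i^\top(D+\rho I)^{-1}v_i$, so that $\sum_i\sigma_i\le d$. We use the leverage score sampling theorem [15] in the following form. Suppose $\hat\sigma_i\ge\sigma_i$. Keep each $v_iv_i^\top$ independently with probability $p_i=\min\{1,C_0\hat\sigma_i\log(2d/\delta')\}$ and weight $1/p_i$, where $C_0$ is an absolute constant, and add $\rho I$. The result satisfies (9) with probability at least $1-\delta'$.

If $\rho\ge15\operatorname{tr}D$, take $C=\sqrt\rho\,I$. Otherwise, obtain $C'$ for $2\rho$ recursively and let $P=C'C'^\top$. Then $P\succeq\rho I$, and $P$ is within a factor of three of $D+\rho I$.

For a standard Gaussian vector $\omega$, the number $v_i^\top P^{-1}C'\omega$ is a centered Gaussian with variance $v_i^\top P^{-1}v_i$. Logarithmically many samples of $P^{-1}C'\omega$ thus estimate every $\sigma_i$ within a constant factor. Compute these samples by (8), accurately enough that each inner product has error at most $n^{-1/2}$.

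This gives estimates with $\sigma_i\le\hat\sigma_i=O(\sigma_i+1/n)$, so $\tilde O(d)$ terms are kept with high probability. The recursion has logarithmic depth. $\blacksquare$

*Proof of Theorem 3.* **Step 1: (Compressing each level).** Call level $j$ *fine* if $h_j<T/d$, and *coarse* otherwise. A coarse level has at most $d$ triples. Set $w_j=1/(96Jh_j)$.

Apply Lemma 1 to $S$ with $\rho=1/32$. This gives a sum $\tilde S$ of $\tilde O(d)$ rank-one terms with $\frac78S\preceq\tilde S\preceq\frac98S$.

For each fine level, apply the lemma to $D_j$ with $\rho=h_j$ and rescale. This gives $P_j=C_jC_j^\top$ with

$$
D_j+h_jI\preceq P_j\preceq4h_jS,\qquad \operatorname{tr}P_j\le16\kappa/h_j+2dh_j .\tag{10}
$$

Let $m=\tilde O(d)$ bound the number of columns of each $C_j$. Define, without forming it,

$$
Q_j=C_j^\top P_j^{-1}K_jP_j^{-1}C_j .
$$

This matrix is skew, and $C_jQ_jC_j^\top=K_j$ exactly. Since $D_j\preceq P_j$ and $C_j^\top P_j^{-1}C_j$ is an orthogonal projection, $\|Q_j\|\le1$.

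**Step 2: (An enlarged system).** For each fine level, introduce a vector $u_j$ with one coordinate per column of $C_j$. For $Z=(x,(u_j)_j)$, let

$$
L_jZ=w_j^{-1/2}C_j^\top x-w_j^{-1}u_j .
$$

Define a matrix $\mathcal A$ by the bilinear form

$$
Z'^\top\mathcal AZ=x'^\top\tilde Sx+\sum_{j\text{ coarse}}x'^\top(w_jD_j+K_j)x+\sum_{j\text{ fine}}\Big[(L_jZ')^\top L_jZ+u_j'^\top(I+Q_j/w_j)u_j\Big].
$$

Then $\operatorname{sym}\mathcal A\succeq\frac78I$.

Consider the system $\mathcal AZ=(r,0)$. With $Y_j=w_jI+Q_j$, the equation for $u_j$ gives

$$
u_j=\sqrt{w_j}\,(I+w_jY_j)^{-1}C_j^\top x .
$$

Substituting leaves a system $\hat Ax=r$, to which fine level $j$ contributes $C_jY_j(I+w_jY_j)^{-1}C_j^\top$. We have $\|Y_j\|^2\le2$ and $\|(I+w_jY_j)^{-1}\|\le1$, so

$$
\|Y_j(I+w_jY_j)^{-1}-Q_j\|=\|w_jI-w_jY_j^2(I+w_jY_j)^{-1}\|\le3w_j .
$$

By (10) and (F2), the matrix $F=\hat A-A$ therefore satisfies

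$$
|x^\top Fy|\le\Big(\frac18+\sum_{j<J}12w_jh_j\Big)\|x\|_S\|y\|_S=\frac14\|x\|_S\|y\|_S .\tag{11}
$$

**Step 3: (Outer iteration).** Starting from zero, iterate $\theta^+=\theta+\hat A^{-1}(b-A\theta)$. The error $z=\theta-\hat\theta_T$ satisfies $\hat Az^+=Fz$. By (11),

$$
\tfrac34\|z^+\|_S^2\le z^{+\top}\hat Az^+\le\tfrac14\|z^+\|_S\|z\|_S ,
$$

so $\|z^+\|_S\le\|z\|_S/3$.

Suppose that $\hat A^{-1}r$ is computed with Euclidean error at most $\frac16(2\kappa)^{-3/2}\|r\|$. By (F1), the contraction factor is still at most $1/2$. Since $\|\hat\theta_T\|_S=H$ and $S\succeq I$, we need $\lceil\log_2(1/\epsilon)\rceil$ iterations. Each residual costs $O(T)$.

It remains to solve $\mathcal AZ=(r,0)$ to inverse polynomial relative accuracy in time $\tilde O(T+\sqrt{d\kappa})$.

**Step 4: (Splitting the enlarged system).** Run Algorithm 1 on $\mathcal A$, with $\nu=7/8$, for $\tilde O(1)$ epochs. Use the following four groups of terms, discarding any that vanish. In the first three groups we bound $\sum\sqrt{\ell_c}$ by Cauchy–Schwarz.

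(a) *The rank-one terms of $\tilde S$.* Here $\sum\ell_c=\operatorname{tr}\tilde S\le3\kappa$, so $\sum\sqrt{\ell_c}=\tilde O(\sqrt{d\kappa})$.

(b) *The terms $\chi B_c(w_jI+\Omega)B_c^\top$ of each coarse level.* By (2), we may take $\ell_c=2\chi\|B_c\|_F^2/w_j$. On one level, $\sum\ell_c=2\operatorname{tr}D_j/w_j=O(J\kappa)$, so $\sum\sqrt{\ell_c}=\tilde O(\sqrt{d\kappa})$.

(c) *One rank-one term for each row of $L_j$.* On one level, (10) and $dh_j<T$ give

$$
\sum\sqrt{\ell_c}\le\sqrt{m\operatorname{tr}P_j/w_j}+m/w_j=\tilde O(\sqrt{d\kappa}+dh_j)=\tilde O(\sqrt{d\kappa}+T).
$$

(d) *The term $I+Q_j/w_j$ on the block $u_j$, for each fine level.* Since $Q_j$ is skew, this term is $(1+w_j^{-2})$-cocoercive. We take $\ell_c=8/w_j^2$, so that $n_c=\tilde O(h_j)$.

There are $\tilde O(d)$ terms in total, and $N=\tilde O(T+\sqrt{d\kappa})$. With the representation in Section 7.2, each step of type (a), (b) or (c) takes constant time.

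**Step 5: (Cost of the block steps).** For a term of type (d), line 3 reads

$$
\big((1+\eta_c)I+(\eta_c/w_j)Q_j\big)\Delta=(I+Q_j/w_j)\xi_j-y_c ,
$$

where $\xi_j$ is the corresponding block of $\xi$. Here $\eta_c\le(\nu\ell_c)^{-1/2}=w_j/\sqrt7$. Fixed-point iteration therefore converges with ratio below $1/2$, and needs $\tilde O(1)$ products with $Q_j$.

Each such product requires multiplication by $C_j$, $C_j^\top$ and $K_j$, and two solves with $P_j$. By (F2), (8) and (10), its cost is

$$
\tilde O\big(T/h_j+d+\sqrt{d\kappa}/h_j\big)=\tilde O\big((T+\sqrt{d\kappa})/h_j\big).
$$

By a Chernoff bound, this term is drawn $\tilde O(h_j)$ times with high probability. Each of the at most $J$ fine levels thus costs $\tilde O(T+\sqrt{d\kappa})$.

**Step 6: (Accuracy and memory).** The solves with $P_j$ are inexact. By Proposition 2(1), their RMS error can be made at most $\zeta'$ times the norm of the right-hand side, with $O(\log(1/\zeta'))$ epochs.

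All matrices in Step 5 have polynomially bounded norms, and the fixed-point iteration is a contraction. After $O(\log(1/\zeta'))$ iterations, the RMS error in $\Delta$ is at most a polynomial times $\zeta'(\|\xi_j\|+\|y_c\|)$. At each block step, choose $\zeta'$ from the current value of $\|\xi_j\|+\|y_c\|$, so that the state is perturbed by at most a prescribed inverse polynomial times $\|r\|$.

Proposition 2(2) and Markov's inequality then give the accuracy required in Step 3. They also bound all states by a polynomial times $\|r\|$, with high probability. Hence $\log(1/\zeta')=\tilde O(1)$ throughout.

Finally, the sampled columns are stored as indices and weights. The estimates in Lemma 1, and the products with $A$ and $K_j$, are computed while scanning the data. All other stored quantities have total length $\tilde O(d)$. $\blacksquare$

## 8 Extension to LSTD($\lambda$)

Let $\lambda\in[0,1]$ and $\rho=\lambda\beta$. Let $\Phi$ have rows $\phi_t^\top$, let $\mathcal R$ be the reward vector, and let $\hat P$ be the $T\times T$ shift matrix with $\hat P_{t,t+1}=1$. Pathwise LSTD($\lambda$) uses

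$$
\bar A_T=\tfrac1T\Phi^\top(I-\rho\hat P)^{-1}(I-\beta\hat P)\Phi,\qquad \bar b_T=\tfrac1T\Phi^\top(I-\rho\hat P)^{-1}\mathcal R .
$$

In this section, $\mu$, $\kappa$ and $H$ refer to this system.

**Theorem 4 (Error bounds for LSTD($\lambda$)).** *For all $\beta,\lambda\in[0,1]$, after a transformation of the dataset that takes $O(Td)$ time, Theorems 1 and 3 hold with $d_0=d$ and $N\le6T+76\sqrt{T\kappa}$.*

*Proof.* **Step 1: (Changing the path).** Compute $\psi_t=\phi_t+\rho\psi_{t+1}$ backwards, with $\psi_t=0$ for $t>T$. A similar pass computes $\bar b_T$. Then

$$
A=\sum_t(\psi_t-\rho\psi_{t+1})(\psi_t-\beta\psi_{t+1})^\top .
$$

Define $E_j$, $W_j$ and $B_c$ from $\psi$ in place of $\phi$. Put $p=(\beta+\rho)/2$ and $\chi=(\beta-\rho)/2$. Identity (3) and its transpose give

$$
A=(1-\beta)(1-\rho)\sum_t\psi_t^{\otimes2}+(p-\rho\beta)\psi_1^{\otimes2}+pE_0+\chi W_0 ,\tag{12}
$$

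where $p-\rho\beta=\frac12\big(\beta(1-\rho)+\rho(1-\beta)\big)\ge0$.

Let $\Gamma=\sum_{i=0}^{T-1}\rho^i$. Then $1\le\Gamma\le T$ and $(1-\rho)\Gamma\le1$. Since $\chi\le\beta(1-\rho)/2$, we obtain

$$
\|\psi_t\|\le\Gamma\Phi_{\max},\qquad \|\psi_{t+1}-\psi_t\|\le2\Phi_{\max},\qquad \chi\Gamma\le p\le1 .
$$

A triple of level $j$ therefore satisfies

$$
\|B_c\|_F^2\le8\min\{2^j,\Gamma\}^2\Phi_{\max}^2 .\tag{13}
$$

**Step 2: (Theorem 1).** Give the triples of level $j$ the matrix $M_c=p3^{-j-1}\Lambda+\chi\Omega$. By (13), $\|B_c\|\|M_c\|\le2\sqrt8\,p\,\Phi_{\max}$. Hence (2) allows $\ell_c=96\cdot3^j\Phi_{\max}^2$.

By (5) and (12), the rest of $A$ consists of two parts:

* the $T$ terms $(1-\beta)(1-\rho)\psi_t^{\otimes2}$, each of which is $\Phi_{\max}^2$-cocoercive;
* the term $(p-\rho\beta+p3^{-J})\psi_1^{\otimes2}$, which is $2T^2\Phi_{\max}^2$-cocoercive.

There are at most $3T$ terms, and $\sum_c\sqrt{\ell_c}\le76\,T\Phi_{\max}$. Proposition 2 now applies.

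**Step 3: (Theorem 3).** We have $\psi_t-\beta\psi_{t+1}=\phi_t-(\beta-\rho)\psi_{t+1}$, which has norm at most $2\Phi_{\max}$. Together with (12), this gives (F1).

Take $h_j=\max\{1,2^j/\Gamma\}\le2^j$. Then

$$
D_j=\chi E_j\preceq(2^j/\Gamma)\,pE_0\preceq h_jS .
$$

With $\nu=1$, inequality (13) gives

$$
\operatorname{tr}D_j\le8\kappa\,2^{-j}\min\{2^j,\Gamma\}^2/\Gamma\le8\kappa/h_j .
$$

So (F2) holds, and the proof in Section 7.4 applies unchanged. $\blacksquare$

## 9 Conclusions and future work

Independent replay of transitions cannot, in the span model, improve on linear dependence on $\kappa$. Replay of dyadically spaced triples reduces this dependence to a square root, with steps of the same order of cost and for every discount factor.

Three questions remain open. We have not proved that $T+\sqrt{d\kappa}$ is optimal. Our splitting needs each next-state feature to reappear as a current-state feature, so it does not cover the off-policy systems that arise in least squares policy iteration. Finally, we have not optimized the constants or run experiments, and the condition number at which tripleTD overtakes TD-SVRG in practice is unknown.
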